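\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{corollary*}{Corollary}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\d{{\rm d}}
\def\ii{{\rm i}}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\E{\mathcal E}
\def\RR{\mathcal R}
\def\LL{\mathcal L}
\def\II{\mathcal I}
\newcommand{\av}[1]{[\![\,#1\,]\!]}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Second Order Asymptotic Efficiency for a Poisson Process with Unknown Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mean function of a periodic Poisson process over one cycle when neither the intensity nor the period is known. For Sobolev classes of any real order $m>2$ we find the second order term of the minimax mean integrated squared error, with its exact constant, and construct an estimator attaining it. For $m>5/2$ this term is negative and equals the one obtained earlier for a known period. For $m<5/2$ it is positive and of a larger order. For $m=5/2$ its sign depends on the radius of the class.
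\end{abstract}

\textbf{MSC2020 numbers:} 62G05, 62G20, 62M05

\textbf{Keywords:} Poisson process, unknown period, second order efficiency, Pinsker constant.

\section{Introduction}

This paper is about estimating the mean function of a periodic Poisson process under the mean integrated squared error (MISE). If the period is known, the average of the $n$ observed cycles is asymptotically efficient (Kutoyants \cite{K}), and so are many smoothed versions of it. They are distinguished by the next term of the risk. Golubev and Levit \cite{GL,GL2} found this term for distribution functions by means of Pinsker's filters \cite{P}, and Dalalyan and Kutoyants \cite{DK} treated invariant densities of diffusions. For the Poisson process and Sobolev classes of integer order $m$, Gasparyan \cite{G} and Gasparyan and Kutoyants \cite{GK} identified it as $-\Pi\,n^{-2m/(2m-1)}$, with an explicit $\Pi>0$. These results for the Poisson process require the exact value of the period.

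Work with an unknown period has concerned other targets. Vere-Jones \cite{VJ} estimated the frequency of a Poisson process, and Helmers, Mangku and Zitikis \cite{HMZ} its intensity. In Gaussian white noise, Golubev \cite{Go} estimated the period efficiently, and the shape of the signal was estimated in \cite{CLM}. Castillo \cite{C}, following Dalalyan, Golubev and Tsybakov \cite{DGT}, found the second order term for the period of a signal with at least two derivatives. That term is positive.

Here we solve the problem of \cite{G} without knowledge of the period. An error $n^{-3/2}$ in the period accumulates to a phase error $n^{-1/2}$, which is as large as the error in the mean function itself. Thus the risk contains both a negative second order term of the Golubev--Levit type and a positive one due to the period. The first dominates for $m>5/2$, so the constant $\Pi$ is attained for every integer $m\ge3$. The second dominates for $m<5/2$, and the optimal bandwidth then varies along the cycle. At $m=5/2$ the two have to be optimized together. Besides Pinsker's filters, we borrow two ideas: placing the origin of time at the middle of the window (\cite{Go,C}, see also \cite{S}), and applying the van Trees inequality to a mixture over the shape, within local Sobolev classes \cite{DGT,C}.

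\section{Auxiliary Results}

Let $\lambda$ be a positive $1$-periodic function and let $\tau\in[\tau_1,\tau_2]$, where $0<\tau_1<\tau_2<2\tau_1$. We observe a Poisson process of intensity $\tau^{-1}\lambda(t/\tau)$ on $[(d-\frac12)T,(d+\frac12)T]$, and $T\to\infty$. The real number $d$ is given, and $d=1/2$ is the usual window $[0,T]$. Both $\lambda$ and $\tau$ are unknown. We estimate
$$\Lambda(x)=\int_0^x\lambda(y)\d y,\qquad 0\le x\le1,$$
the expected number of events in $[0,x\tau]$. After dividing time by $T$, the data form a Poisson process $X$ of intensity
$$n\lambda(nu),\qquad u\in U=[d-\tfrac12,d+\tfrac12],$$
where the number of cycles $n=T/\tau\in\mathcal N=[T/\tau_2,T/\tau_1]$ is an unknown real parameter. We always write $s=u-d$.

Integrals without limits and the $L_2$ norm $\|\cdot\|$ refer to $[0,1]$. Put $e_k(x)=e^{2\pi\ii kx}$, and let $f_k$ be the Fourier coefficients of a periodic function or measure $f$. Fix $m>2$ and set
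$$\beta=m-1,\qquad |f|_\beta^2=\sum_k|2\pi k|^{2\beta}|f_k|^2 .$$
For integer $m$ we have $|\lambda|_\beta^2=\int(\Lambda^{(m)})^2$. The period is identifiable on the sets
$$\K_\kappa=\{\lambda:\ \lambda\ge\kappa,\ |\lambda_1|\ge\kappa,\ \|\lambda\|+|\lambda|_\beta\le1/\kappa\},\qquad\kappa>0 .$$
For a known period the efficient MISE is $n^{-1}\int\Lambda$. Our results show that for an unknown period it is $V(\lambda)/n$, where
$$V(\lambda)=\int\Lambda+\frac{12\|\Delta_\lambda\|^2}{I(\lambda)},\qquad
\Delta_\lambda(x)=d\,(\lambda(x)-\lambda(0)),\qquad I(\lambda)=\int\frac{(\lambda')^2}{\lambda}.$$

An event holds \emph{with high probability} if its complement has probability $O(T^{-p})$ for every $p$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $|Y|\le T^\eta a$ with high probability for every $\eta>0$. We write $a\ll b$ if $a=O(T^{-\eta}b)$ for some $\eta>0$. All such statements are uniform in $\tau$ and in $\lambda\in\K_\kappa$.

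For a polynomial $\phi$ and a $1$-periodic $f$, comparison with a Riemann sum gives
\begin{equation}\label{fold}
\int_U\phi(u)f(nu)\d u=\int\sigma_\phi f,\qquad
\sigma_\phi(x)=\frac1n\sum_{u\in U:\ nu-x\in\mathbb Z}\phi(u)=\int_U\phi+O(1/n),
\end{equation}
uniformly in $x$. Note that $\int_Us\,\d u=0$ and $\int_Us^2\d u=\int_Usu\,\d u=1/12$.

Now let $\{u_j\}$ be a Poisson process with intensity measure $\mu(\d u)=\nu\lambda(nu)\d u$, where $T^{1/2}\le\nu\le n$. Let $\II_1$ and $\II_2$ be the single and the off-diagonal double integral with respect to the compensated process. They are centred and uncorrelated, and (see \cite{LP})
\begin{gather}
\sum_{j\ne l}\chi(u_j,u_l)=\int_{U^2}\chi\,\d\mu^2+\II_1\Big(\int_U[\chi(\cdot,u)+\chi(u,\cdot)]\mu(\d u)\Big)+\II_2(\chi),\label{chaos}\\
\Ex\II_1(\phi)^2=\int_U\phi^2\d\mu,\qquad \Ex\II_2(\chi)^2=\int_{U^2}\chi(u,u')[\chi(u,u')+\chi(u',u)]\d\mu^2.\label{iso}
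\end{gather}

\begin{lemma}\label{L1}
Put $\|\phi\|_\nu=\nu^{1/2}\|\phi\|_{L_2(U)}+\|\phi\|_\infty$. Then
$$\II_1(\phi)\prec\|\phi\|_\nu,\qquad \II_2(\chi)\prec\nu^{1/2}\sup_u\big(\|\chi(u,\cdot)\|_\nu+\|\chi(\cdot,u)\|_\nu\big).$$
If $\phi$ is a fixed polynomial restricted to a subinterval of $U$, and $\vartheta<1$, then simultaneously for all $|k|\le T$ and $|t-kn|\le\vartheta n$,
\begin{equation}\label{FT}
\frac1\nu\sum_j\phi(u_j)e^{-2\pi\ii tu_j}=\lambda_k\int_U\phi(u)e^{2\pi\ii(kn-t)u}\d u+O_\prec(\nu^{-1/2}).
\end{equation}
\end{lemma}
\begin{proof}
Kunita's inequality \cite[Theorem 4.4.23]{A} states that, for predictable $F$ and $p\ge2$,
$$\Ex|\II_1(F)|^p\le C_p\Ex\Big(\int_UF^2\d\mu\Big)^{p/2}+C_p\Ex\int_U|F|^p\d\mu .$$
This bounds all moments of $\II_1(\phi)/\|\phi\|_\nu$. The right side is at most $C_p'\nu^{p/2}\sup_u\Ex|F(u)|^p$. Taking $F(u)=\II_1\big([\chi(u,\cdot)+\chi(\cdot,u)]1_{\{\cdot<u\}}\big)$ bounds the moments of $\II_2(\chi)$. Markov's inequality gives the first two claims.

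The left side of \eqref{FT} has expectation $\sum_l\lambda_l\int_U\phi\, e^{2\pi\ii(ln-t)u}\d u$. The terms $l\ne k$ add up to $O(1/n)$, by integration by parts and $\sum|\lambda_l|\le C$. The deviation from the expectation is $O_\prec(\nu^{-1/2})$ simultaneously on a grid of step $1/T$, and its Lipschitz constant in $t$ is $O_\prec(1)$.
\end{proof}

\begin{lemma}\label{L2}
Let $a(x,\zeta)\in\mathbb C^2$ be a trigonometric polynomial of degree $D$ in $x$, bounded and Lipschitz in $\zeta\in\mathbb R$. Then, as $N\to\infty$,
$$\Big\|\sum_ka(\cdot,2\pi k/N)y_ke_k\Big\|\le\big(\sup|a|+O(N^{-1/4})\big)\|y\|_{\ell_2}.$$
\end{lemma}
\begin{proof}
In the Fourier basis the operator has $2D+1$ bounded diagonals. Cut $\mathbb Z$ into blocks of length $\lfloor\sqrt N\rfloor$. By averaging over the position of the cuts, we can choose them so that the coordinates within distance $D$ of a cut carry a fraction $O(N^{-1/2})$ of $\|y\|_{\ell_2}^2$. Delete these coordinates, and freeze the argument $2\pi k/N$ on each block. The total error is $O(N^{-1/4})\|y\|_{\ell_2}$. Now the images of different blocks have disjoint spectra, and on each block the operator is multiplication by a function bounded by $\sup|a|$.
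\end{proof}

\section{Main Result}

Throughout, $m>2$ and $R>0$, and we assume $d\ne0$ if $m<5/2$. Put
$$N=n^{\frac1{2m-1}},\qquad r_n=\max\Big(\frac1N,\frac{N^3}n\Big)=n^{-\gamma},\qquad\gamma=\frac{\min(1,2m-4)}{2m-1}.$$
The second order risk of an estimator $\bar\Lambda$ is
$$\E_T(\bar\Lambda;\lambda,\tau)=\frac n{r_n}\Big(\Ex_{\lambda,\tau}\|\bar\Lambda-\Lambda\|^2-\frac{V(\lambda)}n\Big).$$
For $m\ge5/2$ the factor $n/r_n$ is $n^{2m/(2m-1)}$, as in \cite{G}. Given a positive periodic $\lambda^*\in C^\infty$ with $\lambda_1^*\ne0$, consider the class
$$\F_\delta(\lambda^*)=\{\lambda:\ \|\lambda-\lambda^*\|\le\delta,\ |\lambda-\lambda^*|_\beta^2\le R\}.$$
By interpolation it shrinks to $\lambda^*$ in the Sobolev space ${\rm H}^1$ as $\delta\to0$. We take $\delta$ small enough for it to lie in some $\K_\kappa$.

To define the constant, write $\av{F}=\pi^{-1}\int_0^1\int_0^\infty F(x,\zeta)\,\d\zeta\,\d x$. Let $p_1=1_{\{m\ge5/2\}}$, $p_2=1_{\{m\le5/2\}}$ and
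$$c_\lambda=\frac{12\|\Delta_\lambda\|^2}{I(\lambda)^2},\qquad
W_\lambda(x,\zeta)=\frac{p_1}{\zeta^2}+\frac{p_2c_\lambda\zeta^2}{\lambda(x)},\qquad
h_\lambda=\Big(1-\frac{\alpha|\zeta|^\beta}{\sqrt{W_\lambda}}\Big)_+ .$$
The ratio $|\zeta|^\beta/\sqrt{W_\lambda}$ increases from $0$ to $\infty$ with $|\zeta|$. Hence there is a unique $\alpha>0$ such that
\begin{equation}\label{alpha}
\av{\lambda\,\zeta^{2\beta}h_\lambda/(1-h_\lambda)}=R,\qquad\text{equivalently}\qquad\av{\lambda W_\lambda h_\lambda(1-h_\lambda)}=R\alpha^2 .
\end{equation}
With this $\alpha$, set
$$\Gamma(\lambda)=\av{\lambda\,(W_\lambda h_\lambda-p_1\zeta^{-2})}.$$
There are three regimes.

(a) Let $m>5/2$ and $S=\Lambda(1)$. Then $h_\lambda=(1-\alpha|\zeta|^m)_+$, and integration gives $\Gamma=-\frac{Sm}{\pi(m-1)}\alpha^{1/m}=-(2m-1)R\alpha^2$. So $\Gamma(\lambda)=-\Pi_m(R,S)$, where
$$\Pi_m(R,S)=(2m-1)R\Big(\frac{Sm}{\pi R(2m-1)(m-1)}\Big)^{\frac{2m}{2m-1}}$$
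is the constant of \cite{G}. The same holds for $m=5/2$, $d=0$.

(b) Let $m<5/2$. Then $h_\lambda=(1-|\zeta/z(x)|^{m-2})_+$ with $z^{2m-4}=c_\lambda/(\alpha^2\lambda)$, and $\Gamma=\frac{c_\lambda(m-2)}{3\pi(m+1)}\int z^3=\frac{2m-1}3R\alpha^2$. So
$$\Gamma(\lambda)=\frac{(2m-1)c_\lambda R}3\Big(\frac{m-2}{\pi R(m+1)(2m-1)}\int\lambda^{-\frac3{2m-4}}\Big)^{\frac{2m-4}{2m-1}}>0 .$$

(c) Let $m=5/2$, $d\ne0$. Then $\Gamma=c_\lambda\av{\zeta^2h_\lambda}-\av{\lambda\zeta^{-2}(1-h_\lambda)}$. As $R$ runs over $(0,\infty)$, $\alpha$ decreases from $\infty$ to $0$, and $\Gamma$ increases continuously from $-\infty$ to $+\infty$.

\begin{proposition*}
For every sufficiently small $\delta>0$,
$$\varliminf_{T\to\infty}\ \inf_{\bar\Lambda}\ \sup_{\tau\in[\tau_1,\tau_2],\ \lambda\in\F_\delta(\lambda^*)}\E_T(\bar\Lambda;\lambda,\tau)\ge\Gamma(\lambda^*),$$
where the infimum is over all estimators.
\end{proposition*}

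We now construct an estimator attaining this bound. A \emph{filter of order} $D\in\mathbb N$ is a function $h(x,\zeta)\in[0,1]$ which is a trigonometric polynomial of degree at most $D$ in $x$, is even and Lipschitz in $\zeta$, equals $1$ for $|\zeta|\le1/D$, and vanishes for $|\zeta|\ge D$. Put
$$\RR_\lambda(h)=\av{\lambda\,(W_\lambda h^2-p_1\zeta^{-2})}+R\sup_{x,\ \zeta\ne0}W_\lambda(1-h)^2|\zeta|^{-2\beta}.$$
Fix a sequence of filters $h^{(1)},h^{(2)},\dots$ which contains a uniformly dense subset of the filters of each order. The estimator is built in four stages.

\emph{1. Pilot.} Put each point of $X$ independently into a pilot sample with probability $\varepsilon=T^{-\gamma}/\log T$. Let $Y(t)$, $Y_-(t)$, $Y_+(t)$ be the sums of $e^{-2\pi\ii tu}$ over the pilot points in $U$, in its left half and in its right half. Let $\bar n$ maximize $|Y|$ on $\mathcal N$, and set
$$\tilde n=\bar n+\frac1\pi\arg\frac{Y_+(\bar n)}{Y_-(\bar n)},\qquad
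\tilde\lambda=\frac1{\varepsilon\tilde n}\sum_{|k|\le T^{1/5}}Y(k\tilde n)e_k,\qquad \tilde N=\tilde n^{\frac1{2m-1}},$$
with $\arg\in(-\pi,\pi]$. Let $w$ be the Fourier partial sum of $1/\tilde\lambda$ over $|k|\le\tilde N\log T$.

\emph{2. Smoothing.} Let $h$ minimize $\RR_{\tilde\lambda}$ among $h^{(1)},\dots,h^{(j_T)}$, where $j_T\to\infty$ is a slowly growing deterministic sequence specified in the proof. Let $K$ be the integral operator with kernel
$$K(x,y)=\sum_kh(x,2\pi k/\tilde N)e_k(x-y),\qquad\text{and put}\quad q(x,y)=w(x)\,\partial_xK(x,y).$$

\emph{3. Period.} Let $u_j$ be the points outside the pilot sample. Let $\hat n$ be the smallest minimizer of
$$\Big|\sum_{j\ne l}(u_j-d)\,q(\omega u_j,\omega u_l)\Big|\qquad\text{over }|\omega-\tilde n|\le T^{-1/3}.$$

\emph{4. Mean function.} With $Pf=\sum_{k\ne0}f_ke_k/(2\pi\ii k)$ and $M=\tilde N^{4/3}$, define
$$\LL f(x)=f_0x+PKf(x)-\sum_{0<|k|\le M}\frac{f_k}{2\pi\ii k},\qquad
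\hat\Lambda_T=\frac1{(1-\varepsilon)\tilde n}\sum_j\LL\delta_{\hat nu_j}.$$
Here $\delta_y$ is the unit mass at $y$ modulo $1$. We set $\hat\Lambda_T=0$ if some stage is undefined, and finally project $\hat\Lambda_T$ onto the $L_2$ ball of radius $T$. The randomization can be removed by taking the conditional expectation given $X$, which does not increase the risk. The estimator depends on $m,R,d,\tau_1,\tau_2$, but not on $\tau$, $\lambda^*$ or $\delta$.

\begin{theorem*}
For every $\lambda^*$ as above, $\hat\Lambda_T$ is second order asymptotically efficient:
$$\lim_{\delta\to0}\ \varlimsup_{T\to\infty}\ \sup_{\tau\in[\tau_1,\tau_2],\ \lambda\in\F_\delta(\lambda^*)}\E_T(\hat\Lambda_T;\lambda,\tau)=\Gamma(\lambda^*).$$
\end{theorem*}

In regime (a) there is also a statement over a whole Sobolev ball.

\begin{corollary*}
Let $m>5/2$, $S>0$ and $\F^\kappa=\{\lambda\in\K_\kappa:\ |\lambda|_\beta^2\le R,\ \Lambda(1)\ge S\}$. Then
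$$\lim_{\kappa\to0}\varliminf_{T\to\infty}\inf_{\bar\Lambda}\sup_{\tau,\ \lambda\in\F^\kappa}\E_T(\bar\Lambda;\lambda,\tau)
=\lim_{\kappa\to0}\varlimsup_{T\to\infty}\sup_{\tau,\ \lambda\in\F^\kappa}\E_T(\hat\Lambda_T;\lambda,\tau)=-\Pi_m(R,S).$$
\end{corollary*}

For $d=0$ we have $V=\int\Lambda$. Then both terms of the expansion in \cite{G} are attained without knowing the period. For $d\ne0$, a second order gain is impossible when $m<5/2$, by (b). This extends to $m=2$, because that class contains the classes of all orders $m>2$: its minimax value of $\Ex\|\bar\Lambda-\Lambda\|^2-V/n$ eventually exceeds $T^{-1-\eta}$, for every $\eta>0$. We do not determine the exact asymptotics for $m=2$, or for $d=0$, $m<5/2$.

Two further differences from \cite{G} are deliberate. We do not fix $\Lambda(1)$, since a known total mass could be used to reduce the first order term. Also, we do not expand $\Lambda$ in cosines, since its $l$th cosine coefficient can be of order $l^{-2}$ however smooth $\lambda$ is (take $\Lambda(x)=x$). No result of \cite{G,GK} is used below.

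\section{The Proof}

Write $r=r_n$. The definition of $r$ gives $1/N=(p_1+o(1))r$ and $N^3/n=(p_2+o(1))r$, and also
\begin{equation}\label{exp}
r\ge n^{-1/4},\qquad r\ge Nn^{-1/2}=N^{1/2-\beta},\qquad nr\ge N^3,\qquad N^3\ll n .
\end{equation}
We first prove the upper bound in the Theorem, then the Proposition, and then the Corollary.

\subsection*{The upper bound}

\textbf{Step 1: the pilot.} Apply \eqref{FT} with $\nu=\varepsilon n$, so that $\nu^{-1/2}\prec T^{-3/8}$. Since $\tau_2<2\tau_1$, it applies with $k=1$ to all $t\in\mathcal N$:
$$\frac{|Y(t)|}{\varepsilon n}=|\lambda_1|\Big|\frac{\sin\pi(n-t)}{\pi(n-t)}\Big|+O_\prec(T^{-3/8}).$$
Thus $\bar n-n=o(1)$ with high probability. The main terms of $Y_\pm(\bar n)/(\varepsilon n)$ in \eqref{FT} are then bounded away from zero, and their ratio is $e^{\pi\ii(n-\bar n)}$. Hence $\tilde n-n\prec T^{-3/8}$. As $|k\lambda_k|\le C$, \eqref{FT} now gives $\tilde\lambda_k-\lambda_k\prec T^{-3/8}$ for $|k|\le T^{1/5}$. Therefore, by \eqref{exp},
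$$\|\tilde\lambda-\lambda\|_\infty\prec T^{-\frac7{40}}+T^{-\frac{2\beta-1}{10}}\ll r^{1/2},\qquad
\|\tilde\lambda-\lambda\|_{{\rm H}^1}\prec T^{-\frac3{40}}+T^{-\frac{\beta-1}5}\ll1 .$$
In particular $1/\tilde\lambda$ is bounded in ${\rm H}^1$, so $\|w-1/\tilde\lambda\|_\infty\le C(N\log T)^{-1/2}$. We conclude that, with high probability,
\begin{equation}\label{pilot}
|\tilde n-n|\le\tfrac12T^{-1/3},\quad\|\tilde\lambda-\lambda\|_{{\rm H}^1}=o(1),\quad\|w\|_{{\rm H}^1}\le C,\quad\|w-1/\lambda\|_\infty=o(r^{1/2}).
\end{equation}

The final projection does not increase the loss and bounds it by $4T^2$. So complements of events of high probability can be ignored. The two samples are independent. In Steps 2--5 we fix a filter $h$ of order $D$ and condition on a pilot satisfying \eqref{pilot}. In these steps $N$ stands for $\tilde N$, which changes it by a factor $1+O(1/n)$. Put $\zeta_k=2\pi k/N$ and $\nu=(1-\varepsilon)n=n(1+o(r))$. In the Fourier basis $K$ has $2D+1$ bounded diagonals, and its rows and columns with index $|k|\le N/(2\pi D)-D$ are those of the identity.

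\medskip\noindent
\textbf{Step 2: the estimator of $n$.} Let
$$A(\omega)=\nu^{-2}\sum_{j\ne l}s_j\,q(\omega u_j,\omega u_l),\qquad
\psi=\frac{\lambda'}\lambda,\qquad\psi_K=w\,(K\lambda)',\qquad I_K=\int\psi_K\lambda'.$$
The function $B=\lambda-K\lambda$ satisfies $\|B'\|^2\le CN^{2-2\beta}\le Cr$. By \eqref{pilot},
\begin{equation}\label{psi}
\int(\psi_K-\psi)^2\lambda=\int\frac{(B')^2}\lambda+o(r),\qquad I_K=I(\lambda)+o(1).
\end{equation}

Write $\jb k=1+|k|$ and $q(x,y)=\sum q_{kl}e_k(x)e_{-l}(y)$. Only indices $|k|,|l|\le2N\log T$ occur, and
\begin{equation}\label{qkl}
|q_{kl}|\le C\jb l\,\bar w_{k-l},\qquad\bar w_k=\sum_{|j|\le D}|w_{k-j}|,\qquad\|\jb k\bar w_k\|_{\ell_2}+\|\bar w\|_{\ell_1}\le C .
\end{equation}
So a partial derivative of $q$ of order $j\in\{0,1,2\}$ has supremum $O_\prec(N^{j+2})$. Its $L_2$ norm in either variable is $O_\prec(N^{j+3/2})$, uniformly in the other variable. Put $a_k=|\lambda_k|+n^{-1/2}$ for $|k|\le2N\log T$, and $a_k=0$ otherwise. With $G=N^{(2-\beta)_+}\ll N$ we have
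\begin{equation}\label{ak}
\|a\|_{\ell_1}+\|\jb ka_k\|_{\ell_2}\prec1,\qquad\|\jb ka_k\|_{\ell_1}+\|\jb k^2a_k\|_{\ell_2}\prec G .
\end{equation}
Define $A_0=\nu^{-1}\II_1\big(s\psi_K(nu)\big)+\nu^{-2}\II_2\big(s\,q(nu,nu')\big)$. We claim that
\begin{equation}\label{A}
A(n)-A_0\prec\frac1n,\qquad A_0\prec n^{-1/2},\qquad A'(n)+\frac{I_K}{12}\prec Gn^{-1/2},\qquad\sup_{|\omega-n|\le1}|A''(\omega)|\prec G .
\end{equation}

Apply \eqref{chaos} to $A(n)$. By \eqref{fold}, integrating the kernel $s\,q(nu,nu')$ against $\mu/\nu$ gives $s\psi_K(nu)$ if we integrate in $u'$, and $0$ if we integrate in $u$. Both errors are uniformly $O_\prec(N^{3/2}/n)$. Since $\sigma_s=O(1/n)$, the mean of $A(n)$ is $O_\prec(1/n)$. Lemma \ref{L1} and the bounds $\|\psi_K\|\le C$, $\|\psi_K\|_\infty\le CN^{1/2}$, $N^3\le n$ give the first two claims.

The kernel of $A'(n)$ is $s(u\partial_1q+u'\partial_2q)(nu,nu')$. Up to uniform errors $O_\prec(N^{5/2}/n)$, its two partial integrals are $s[uF_1(nu)+d\,F_2(nu)]$ and $F_3(nu')/12$, where
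$$F_j(x)=\int\partial_jq(x,y)\lambda(y)\d y\quad(j=1,2),\qquad F_3(y)=\int\partial_1q(x,y)\lambda(x)\d x .$$
Since $F_1=\psi_K'$, the mean of $A'(n)$ is $-I_K/12+O_\prec(N^{5/2}/n)$. By \eqref{qkl}, the $k$th Fourier coefficient of each $F_j$ is bounded by
$$C\sum_l\big(\jb l^2+\jb l\jb{k-l}\big)\bar w_{k-l}a_l .$$
Young's convolution inequality and \eqref{ak} give $\|F_j\|\prec G$, and so $\|F_j\|_\infty\prec GN^{1/2}$. By Lemma \ref{L1}, the single integral in \eqref{chaos} contributes $O_\prec(Gn^{-1/2})$ and the double integral contributes $O_\prec(N^{5/2}/n)$. As $N^{5/2}/n\le CGn^{-1/2}$, the third claim follows.

For $A''$, add the diagonal terms $j=l$ to the sum. They contribute $O_\prec(N^4/n)$, and $N^4/n\le CG$. Expand $q$ in the completed sum and apply \eqref{FT} with $t=k\omega$. Uniformly in $\omega$, the result is $O_\prec$ of
$$\sum_{k,l}\jb l(k^2+l^2)\bar w_{k-l}a_ka_l\le\sum_{k,l}\big(\jb k^2\jb l+\jb k\jb l^2+\jb{k-l}\jb l^2\big)\bar w_{k-l}a_ka_l\prec G,$$
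again by Young's inequality. This proves \eqref{A}.

Since $GT^{-1/3}\ll1$, with high probability $A'=-I(\lambda)/12+o(1)$ on the whole search interval. Hence $\hat n$ is the unique zero of $A$ there. By \eqref{exp} we have $Gn^{-1/2}\ll r$, and the mean value theorem yields
\begin{equation}\label{nhat}
\hat n-n\prec n^{-1/2},\qquad\hat n-n-\frac{12A_0}{I_K}\prec\frac Gn\ll rn^{-1/2}.
\end{equation}

\medskip\noindent
\textbf{Step 3: linearization.} Let $\Phi(\omega)=\nu^{-1}\sum_j\LL\delta_{\omega u_j}$. Before projection, $\hat\Lambda_T=(1+O(1/n))\Phi(\hat n)$. The definition of $\LL$ gives $\|\LL\delta_y\|\le C$ and $\|\partial_y\LL\delta_y\|\le C(N^{1/2}+|\sum_{0<|k|\le M}e_k(y)|)$. So $\int\|\partial_y\LL\delta_y\|^2\d y\le CM$. Moreover,
$$\int\lambda(y)\,\partial_y\LL\delta_y\,\d y=-\LL\lambda'=-(\lambda-\lambda(0))+O(N^{-\beta}+M^{1/2-\beta})\quad\text{in }L_2 .$$
From \eqref{fold}, \eqref{iso} and \eqref{exp} we get
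$$\Ex\|\Phi'(n)+\Delta_\lambda\|^2\le C(N^{-2\beta}+M^{1-2\beta}+M/n)\ll r^2 .$$
From \eqref{FT} and \eqref{exp} we get
$$\sup_{|\omega-n|\le1}\|\Phi''(\omega)\|\prec\sum_{|k|\le M}|k|(|\lambda_k|+n^{-1/2})\le C(N^{2/3}+N^{8/3}n^{-1/2})\ll rn^{1/2}.$$
Taylor's formula and \eqref{nhat} now show the following. On an event of high probability, the error before projection equals
$$\Xi=\Phi(n)-\Lambda-\frac{12A_0}{I_K}\Delta_\lambda$$
plus a remainder whose second moment on that event is $o(r^2/n)$. Steps 4 and 5 give $\Ex\|\Xi\|^2=O(1/n)$, so the risk is at most $\Ex\|\Xi\|^2+o(r/n)$. Next, $A_0$ is centred, and
$$\Ex[A_0\Phi(n)]=\nu^{-1}\int\sigma_s(y)\psi_K(y)\lambda(y)\,\LL\delta_y\,\d y=O(n^{-2}).$$
Therefore
\begin{equation}\label{split}
n\Ex\|\hat\Lambda_T-\Lambda\|^2\le n\Ex\|\Phi(n)-\Lambda\|^2+\frac{144\|\Delta_\lambda\|^2}{I_K^2}\,n\Ex A_0^2+o(r).
\end{equation}

\medskip\noindent
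\textbf{Step 4: the two terms of the risk.} We have $\Lambda(x)=\lambda_0x+P\lambda(x)-P\lambda(0)$. So $\LL\lambda-\Lambda$ is $-PB$ plus a constant whose square is $O(M^{-2\beta-1})=O(n^{-4/3})$. By \eqref{fold}, $\Ex\Phi(n)=\LL\lambda+O(1/n)$, and
$$n\Ex\|\Phi(n)-\Lambda\|^2=n\|PB\|^2+\int\lambda(y)\|\LL\delta_y\|^2\d y+o(r).$$
Let $\ell$ be the periodic extension of $1-y$, $0\le y<1$, and let $\ell_M$ be its Fourier partial sum. By Parseval's identity,
$$\|\LL\delta_y\|^2=\ell_M(y)^2+\sum_{k\ne0}\frac{|(K\delta_y)_k-1|^2}{(2\pi k)^2},\qquad
\ell(y)=\|1_{[y,1]}\|^2=\ell(y)^2+\sum_{k\ne0}\frac{|e_{-k}(y)-1|^2}{(2\pi k)^2}.$$
We subtract these identities, expand the squares and integrate against $\lambda$, noting that $\int\lambda\ell=\int\Lambda$. Both $\ell$ and $\lambda\ell$ have bounded variation, so their Fourier coefficients are $O(1/|k|)$. Hence
$$\int\lambda(\ell_M^2-\ell^2)=\int\lambda(\ell_M-\ell)^2+2\int\lambda\ell\,(\ell_M-\ell)=O(1/M).$$
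The mixed terms in the sums give $2\sum_{k\ne0}{\rm Re}\,B_k/(2\pi k)^2=O(N^{-3/2})$. Finally, $|(K\delta_y)_k|$ equals $h(y,\zeta_k)+O(1/N)$, and equals $1$ for $|k|\le N/(2\pi D)-D$. Passing from the sum to an integral, we obtain
\begin{equation}\label{first}
n\Ex\|\Phi(n)-\Lambda\|^2=\int\Lambda+\frac1N\av{\lambda(h^2-1)\zeta^{-2}}+n\|PB\|^2+o(r).
\end{equation}

By \eqref{fold} and \eqref{iso},
$$12n\Ex A_0^2=(1+o(r))\Big(\int\psi_K^2\lambda+\frac1n\iint q(x,y)^2\lambda(x)\lambda(y)\,\d x\,\d y\Big).$$
Here $\partial_xK(x,y)=\sum_kt_k(x)e_k(x-y)$ with $t_k=2\pi\ii k\,h(x,\zeta_k)+\partial_xh(x,\zeta_k)$. Its squared $L_2$ norm in $y$ is $N^3(\pi^{-1}\int_0^\infty\zeta^2h^2\d\zeta+o(1))$. Since $|t_{k+1}-t_k|\le C$, multiplication by $1-e_1(x-y)$ reduces this squared norm to $O(N)$. So the mass concentrates at $y=x$, and we may replace $\lambda(y)$ by $\lambda(x)$. As $w\lambda\to1$ uniformly, the double integral equals $N^3(\av{\zeta^2h^2}+o(1))$.

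Projecting $\psi_K$ on $\psi$ in $L_2(\lambda\,\d x)$ gives $\int\psi_K^2\lambda\le I_K^2/I(\lambda)+\int(\psi_K-\psi)^2\lambda$. Combining this with \eqref{psi}, \eqref{split} and \eqref{first}, we find
\begin{equation}\label{total}
n\Ex\|\hat\Lambda_T-\Lambda\|^2-V(\lambda)\le r\av{\lambda(W_\lambda h^2-p_1\zeta^{-2})}+n\|PB\|^2+c_\lambda\int\frac{(B')^2}\lambda+o(r).
\end{equation}

\medskip\noindent
\textbf{Step 5: the bias.} Put $y_k=|2\pi k|^\beta\lambda_k1_{\{|k|>\log T\}}$. Let $\K_{\kappa,T}$ be the set of $\lambda\in\K_\kappa$ with $\|y\|_{\ell_2}^2\le R+1/\log T$. For large $T$,
$$B=N^{-\beta}\sum_{k\ne0}(1-h(\cdot,\zeta_k))|\zeta_k|^{-\beta}y_ke_k .$$
The $k$th summand vanishes unless $|\zeta_k|>1/D$, and its spectrum lies in $[k-D,k+D]$. So on it we may replace $P$ and differentiation by multiplication by $(\ii N\zeta_k)^{-1}$ and $\ii N\zeta_k$. This changes each entry of the banded matrices by a factor $1+O(1/N)$. Hence the two bias terms in \eqref{total} add up to
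$$r\Big\|\sum_ka(\cdot,\zeta_k)y_ke_k\Big\|^2+o(r),\qquad
a(x,\zeta)=\frac{1-h(x,\zeta)}{|\zeta|^\beta}\Big(\frac{p_1}{\zeta},\ p_2\zeta\sqrt{\frac{c_\lambda}{\lambda(x)}}\Big).$$
Note that $|a|^2=W_\lambda(1-h)^2|\zeta|^{-2\beta}$. The function $\lambda^{-1/2}$ can be approximated in the supremum norm, uniformly over $\K_\kappa$, by trigonometric polynomials of a fixed degree. Thus Lemma \ref{L2} applies. For each fixed filter we have proved that the conditional second order risk is at most
\begin{equation}\label{fixed}
\RR_\lambda(h)+o(1),\qquad\text{uniformly in $\tau$ and in }\lambda\in\K_{\kappa,T}.
\end{equation}

\medskip\noindent
\textbf{Step 6: the choice of the filter.} We have $W_\lambda(1-h_\lambda)^2|\zeta|^{-2\beta}\le\alpha^2$, so \eqref{alpha} gives $\RR_\lambda(h_\lambda)\le\Gamma(\lambda)$. The function $h^\eta=\min(1,(1+\eta)h_\lambda)$ is Lipschitz in $\zeta$, has bounded support and equals $1$ near $\zeta=0$. Since $h_\lambda\le h^\eta\le1$, dominated convergence gives $\varlimsup_{\eta\to0}\RR_\lambda(h^\eta)\le\Gamma(\lambda)$. The Fej\'er means of $h^\eta$ in $x$ are filters, and their $\RR_\lambda$ tends to $\RR_\lambda(h^\eta)$. On the filters of a given order, $\RR_\lambda$ is continuous in the supremum norm. Hence
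\begin{equation}\label{inf}
\inf_i\RR_\lambda(h^{(i)})\le\Gamma(\lambda).
\end{equation}

Suppose first that $j_T=j$ is constant. For each filter, $\lambda\mapsto\RR_\lambda(h)$ is uniformly continuous in ${\rm H}^1$ near $\K_\kappa$. By \eqref{pilot} and \eqref{fixed}, there is $T_j$ such that
\begin{equation}\label{oracle}
\E_T(\hat\Lambda_T;\lambda,\tau)\le\min_{i\le j}\RR_\lambda(h^{(i)})+1/j\qquad\text{for }T\ge T_j,\ \lambda\in\K_{1/j,T},\ \tau\in[\tau_1,\tau_2].
\end{equation}
Take $T_j$ increasing to infinity, and define $j_T=j$ for $T_j\le T<T_{j+1}$. Since $\lambda^*$ is smooth, $\F_\delta(\lambda^*)\subset\K_{1/j_T,T}$ for large $T$. Letting $T\to\infty$ and then $\delta\to0$ in \eqref{oracle}, and using \eqref{inf}, we obtain the upper bound in the Theorem.

\subsection*{The lower bound}

\textbf{Step 1: the prior.} Let $n_*$ be the midpoint of $\mathcal N$. From now on $N$, $r$ and $\zeta_k=2\pi k/N$ are computed at $n_*$, and $W,h^*,c,\Delta,\Gamma$ denote $W_\lambda,h_\lambda,c_\lambda,\Delta_\lambda,\Gamma(\lambda)$ at $\lambda=\lambda^*$. Fix a small $\eta>0$. Choose an even, smooth, compactly supported density $\varrho$ with variance $1$ and Fisher information $J\le1+\eta$; a smoothly truncated and rescaled normal density will do. Let $\zeta_0\in(0,\eta)$ be small, depending on $\varrho$ as specified below.

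The function $b^*=(\lambda^*h^*/(1-h^*))^{1/2}$ decreases in $|\zeta|$, and $\av{\zeta^{2\beta}b^{*2}}=R$. We approximate $(1-\eta)b^*(x,\max(|\zeta|,\zeta_0))$ uniformly by a real function $b$ which is a trigonometric polynomial in $x$, is even and Lipschitz in $\zeta$, and vanishes for $|\zeta|$ above a fixed $\zeta_1$. Put $H=b^2/(J\lambda^*+b^2)$. Before the approximation we have $H\ge th^*$ and $1-H\le(1-h^*)/t$ on $|\zeta|>\zeta_0$, where $t=(1-\eta)^2/J$. So a close enough approximation satisfies
\begin{equation}\label{b}
\av{\zeta^{2\beta}b^2}\le(1-\eta)R,\qquad\av{1_{\{\zeta>\zeta_0\}}\lambda^*(WH-p_1\zeta^{-2})}\ge\Gamma-C_0\eta,
\end{equation}
with $C_0$ independent of $\eta$. Other constants may depend on $\eta,\varrho,\zeta_0,b$.

Consider the Euclidean space of triples $z=(z^1,z^2,z^3)$, where $z^1$ and $z^2$ are real trigonometric polynomials with frequencies $|\zeta_k|\le\zeta_1$ and $|\zeta_k|\le\zeta_0$, and $z^3\in\mathbb R$. The norm is $|z|^2=\|z^1\|^2+\|z^2\|^2+|z^3|^2$. With $L=N\log N$ and $\ell$ as above, define
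$$\mathcal Sz=\sum_kb(\cdot,\zeta_k)z_k^1e_k+\lambda^*\sum_k\frac N{\jb k}z_k^2e_k+N^{3/4}z^3\lambda^*\ell_L .$$
The first term is the least favourable perturbation. The second removes any gain at low frequencies, and the third removes any gain in estimating $\int\Lambda$.

Let $\xi$ have independent coordinates with density $\varrho$ in the orthonormal basis formed by constants, sines and cosines. Let $n_*^{1/3}\theta$ be independent of $\xi$, with the same density. The prior is
$$v=n_*^{-1/2}\mathcal S\xi,\qquad g=\lambda^*+v,\qquad n=n_*+\theta,\qquad\lambda(x)=g(x-d\theta).$$
The intensity of $X$ is then $n\,g(n_*u+\theta s)$. We have $\Ex v=0$. Since the coordinates are bounded, \eqref{exp} shows that on the whole support of the prior
\begin{equation}\label{v}
\|v\|_\infty\le CNn_*^{-1/2}\log N\le Cr\log N,\qquad\|v'\|^2\le CN^3/n_*\le Cr,\qquad\theta=o(r).
\end{equation}

Let $v^1,v^2,v^3$ be the three parts of $v$. We have $\Ex|v^1|_\beta^2=n_*^{-1}\sum_k|b(\cdot,\zeta_k)e_k|_\beta^2\to\av{\zeta^{2\beta}b^2}$. Changing one of the $O(N)$ coordinates changes $|v^1|_\beta^2$ by $O(1/N)$. By the bounded differences inequality, $|v^1|_\beta^2\le(1-\eta)R+o(1)$ with high probability. Next, $|v^2|_\beta^2\le C\zeta_0^{2\beta-1}+o(1)$, where $C$ depends only on $\lambda^*,\beta,\varrho$. We choose $\zeta_0$ so that this is less than $\eta^2R/16$. Finally, $|v^3|_\beta^2\le CN^{3/2}L^{2\beta-1}/n_*\to0$ and $|\lambda^*(\cdot-d\theta)-\lambda^*|_\beta\to0$. So $\lambda\in\F_\delta(\lambda^*)$ with high probability.

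We may assume that $\bar\Lambda$ takes values in a fixed $L_2$ ball, and $n/n_*=1+O(1/n_*)$. Since $\eta$ is arbitrary, it therefore suffices to prove that, with $\Ex$ now including the prior,
\begin{equation}\label{goal}
n_*\Ex\|\bar\Lambda-\Lambda\|^2-\Ex V(\lambda)\ge r\big(\Gamma-(C_0+1)\eta+o(1)\big).
\end{equation}

By \eqref{v} and $\Ex v=0$,
\begin{equation}\label{Delta}
\Ex\Delta_\lambda=\Delta+o(r),\qquad\Ex\|\Delta_\lambda\|^2=\|\Delta\|^2+o(r).
\end{equation}
Also $\|\Delta_\lambda\|^2$ and $I(\lambda)=I(g)$ stay within $O(r\log N)$ of their values at $\lambda^*$; for $I$, integrate by parts in the term linear in $v'$. Expanding their ratio around the two expectations, we get
\begin{equation}\label{EV}
\Ex V(\lambda)=\Ex\int\Lambda+\frac{12\|\Delta\|^2}{\Ex I(g)}+o(r).
\end{equation}
With $\Psi=\Ex[\Lambda\mid X,\theta]$, the Bayes risk splits as
\begin{equation}\label{pyth}
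\Ex\|\bar\Lambda-\Lambda\|^2=\Ex\|\Psi-\Lambda\|^2+\Ex\|\bar\Lambda-\Psi\|^2 .
\end{equation}

\medskip\noindent
\textbf{Step 2: linear functionals.} Given $\theta$, the configuration $\mathcal Y$ of the phases $x_j=nu_j-d\theta$ (mod $1$) of all points of $X$ is sufficient for $\xi$. Given $(\xi,\theta)$, it is a Poisson process of intensity $n\sigma_1(x+d\theta)g(x)$.

We use the van Trees inequality \cite{GiL} in a direction $z$. It states that any estimator of a smooth real function $F(\xi)$ has Bayes risk at least $(\Ex\partial_zF)^2/(\Ex\mathcal J_z+J|z|^2)$, where $\mathcal J_z$ is the Fisher information of the data in that direction. Here $\mathcal J_z=(1+O(1/n_*))\int(\mathcal Sz)^2/g$. By \eqref{v} and $\Ex v=0$, we have $\Ex[1/g]=(1+o(r))/\lambda^*$ uniformly. Take $F=\int fg$, use $x^2/y\ge2x-y$ for $y>0$, and complete the square. For every estimator $\hat F(X,\theta)$ this gives
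\begin{equation}\label{VT}
n_*\Ex\Big[\Big|\hat F-\int fg\Big|^2\,\Big|\,\theta\Big]\ge(1-o(r))\Big(\int\lambda^*|f|^2-Q(f)\Big),\quad
Q(f)=\min_z\Big(\int\frac{|\mathcal Sz-\lambda^*f|^2}{\lambda^*}+J|z|^2\Big).
\end{equation}
Adding real and imaginary parts extends \eqref{VT} to complex $f$, with the minimum over complex $z$. The function $\sqrt Q$ is a seminorm, and $Q(f)\le\int\lambda^*|f|^2$. We need three bounds:
\begin{gather}
Q(e_k)\le J\jb k^2/N^2\quad(|\zeta_k|\le\zeta_0),\qquad Q(\ell(\cdot+d\theta))\le C(1/L+|\theta|+N^{-3/2})=o(r),\label{Q1}\\
Q(\varphi e_k)\le\int\lambda^*\varphi^2\,(1-H(\cdot,\zeta_k))+O(1/N),\label{Q2}
\end{gather}
the last one uniformly in $k$, for a fixed smooth real periodic $\varphi$.

For \eqref{Q1}, take $z=(0,\jb ke_k/N,0)$ and $z=(0,0,N^{-3/4})$. For \eqref{Q2}, let $f=\varphi\lambda^*b/(J\lambda^*+b^2)$ with $b=b(\cdot,\zeta_k)$. Take $z^2=0$, $z^3=0$, and let $z^1$ be $fe_k$ with the frequencies $|\zeta_j|>\zeta_1$ removed. Then $|z|\le\|f\|$. Since $b$ is Lipschitz in $\zeta$,
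$$\|\mathcal Sz-b(\cdot,\zeta_k)fe_k\|_\infty\le\frac CN\sum_j|j||f_j|=O(1/N).$$
Substitution in the definition of $Q$ gives \eqref{Q2}.

\medskip\noindent
\textbf{Step 3: the first term of \eqref{pyth}.} The Fourier coefficients of $\Lambda$ on $[0,1]$ are $\int f^{(k)}g$, where
$$f^{(0)}=\ell(\cdot+d\theta),\qquad f^{(k)}=\frac{e_{-k}(\cdot+d\theta)-1}{2\pi\ii k}\quad(k\ne0).$$
We have $\sum_k|f^{(k)}|^2=f^{(0)}$, so $\sum_k\int\lambda^*|f^{(k)}|^2=\Ex[\int\Lambda\mid\theta]$. For $k\ne0$,
$$Q(f^{(k)})\le(2\pi k)^{-2}\big(\sqrt{Q(e_{-k})}+\sqrt{Q(1)}\big)^2 .$$
Since $\sqrt{Q(e_k)}\le C\min(1,\jb k/N)$, the terms involving $Q(1)$ sum to $O(N^{-2}\log N)$. By \eqref{Q1}, the other terms with $0<|\zeta_k|\le\zeta_0$ sum to at most $\eta/N$. For $|\zeta_k|>\zeta_0$ we use \eqref{Q2} with $\varphi=1$. Summing \eqref{VT} over $k$ gives
\begin{equation}\label{low1}
n_*\Ex\|\Psi-\Lambda\|^2\ge\Ex\int\Lambda-\frac1N\av{1_{\{\zeta>\zeta_0\}}\lambda^*(1-H)\zeta^{-2}}-\eta r+o(r).
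\end{equation}

\medskip\noindent
\textbf{Step 4: the information about $\theta$.} Now put $\psi=g'/g$. Given $(\mathcal Y,\xi,\theta)$, the variables $s_j=u_j-d$ are independent, and each is uniform on the values compatible with its phase. By \eqref{fold}, $s_j$ has mean $\bar s(x_j)=O(1/n_*)$ and variance $1/12+O(1/n_*)$. The score of $X$ with respect to $\theta$ is the compensated sum of $1/n+s_j\psi(x_j)$. Write it as $Z_0+Z_1$, where
$$Z_1=\sum_j(s_j-\bar s(x_j))\psi(x_j)$$
and $Z_0$ is the compensated sum of $1/n+\bar s(x_j)\psi(x_j)$. Thus $Z_0$ is a function of $(\mathcal Y,\xi,\theta)$. Let $Z_2$ be the score of the prior density of $\theta$. Then
$$\Ex Z_0^2=O(1/n_*),\qquad\Ex(Z_0+Z_1)^2=\frac{n_*}{12}\Ex I(g)+O(1),\qquad\Ex Z_2^2=Jn_*^{2/3}=o(n_*r),$$
and $Z_2$ is uncorrelated with $Z_0+Z_1$.

Put $Z=Z_0+Z_1+Z_2$ and $\bar Z=\Ex[Z\mid X,\theta]$. Let $\bar\psi(x;\mathcal Y,\theta)$ be the posterior mean of $\psi(x)$, defined by Bayes' formula for every finite configuration. By sufficiency, $Z-\bar Z$ is $\sum_j(s_j-\bar s(x_j))(\psi-\bar\psi)(x_j)$ plus a function of $(\mathcal Y,\xi,\theta)$. These two parts are orthogonal. Therefore
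\begin{equation}\label{mecke}
\Ex(Z-\bar Z)^2\ge\frac{1-o(1)}{12}\Ex\sum_j(\psi-\bar\psi)^2(x_j)=\frac{n_*(1+o(1))}{12}\Ex\int g\,(\psi-\check\psi)^2,
\end{equation}
where $\check\psi(x)=\bar\psi(x;\mathcal Y+\delta_x,\theta)$. The equality is Mecke's formula \cite[Theorem 4.1]{LP}, applied given $(\xi,\theta)$: for a Poisson process $\mathcal Y$ with intensity measure $\mu$, one has $\Ex\sum_jF(x_j,\mathcal Y)=\int\Ex F(x,\mathcal Y+\delta_x)\mu(\d x)$.

The function $\check\psi$ depends only on $(X,\theta)$, so we can apply \eqref{VT} to it. By \eqref{v},
$$\|\sqrt g\,(\psi-\check\psi)\|\ge(1-o(1))\big\|g'/\sqrt{\lambda^*}-\sqrt{\lambda^*}\check\psi\big\|-O(r\log N).$$
For $\zeta_0<|\zeta_k|\le\zeta_1$, the $k$th Fourier coefficient of $g'/\sqrt{\lambda^*}$ is $\int fg$ with
$$f=-\big(e_{-k}/\sqrt{\lambda^*}\big)'=2\pi\ii k\,e_{-k}\big(1/\sqrt{\lambda^*}+O(1/N)\big).$$
By \eqref{VT} and \eqref{Q2} with $\varphi=1/\sqrt{\lambda^*}$, its Bayes risk is at least $n_*^{-1}(2\pi k)^2(\int H(\cdot,\zeta_k)-o(1))$. Summing over these $k$ gives
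$$\Ex\int g\,(\psi-\check\psi)^2\ge\mathcal D+o(r),\qquad\mathcal D=\frac{N^3}{n_*}\av{1_{\{\zeta>\zeta_0\}}\zeta^2H}=O(r).$$
Together with \eqref{mecke}, this proves
\begin{equation}\label{info}
\Ex\bar Z^2=\Ex Z^2-\Ex(Z-\bar Z)^2\le\frac{n_*}{12}\big(\Ex I(g)-\mathcal D+o(r)\big).
\end{equation}

\medskip\noindent
\textbf{Step 5: the second term of \eqref{pyth}.} At fixed $\xi$ we have $\partial_\theta\Lambda=-\Delta_\lambda$. Integration by parts in $\theta$ gives $\Ex[(\bar\Lambda-\Lambda)Z]=-\Ex\Delta_\lambda$. The difference $\Lambda-\Psi$ is a bounded function of $(\mathcal Y,\xi,\theta)$, and it is centred given $\theta$. So it is uncorrelated with $Z_1$ and $Z_2$, while $\|\Ex[(\Lambda-\Psi)Z_0]\|=O(n_*^{-1/2})=o(r)$. By \eqref{Delta},
$$\Ex[(\bar\Lambda-\Psi)\bar Z]=\Ex[(\bar\Lambda-\Psi)Z]=-\Delta+o(r)\quad\text{in }L_2 .$$
The Cauchy--Schwarz inequality, \eqref{info} and $\Ex I(g)\to I(\lambda^*)$ yield
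\begin{equation}\label{low2}
n_*\Ex\|\bar\Lambda-\Psi\|^2\ge\frac{12\|\Delta\|^2+o(r)}{\Ex I(g)-\mathcal D+o(r)}=\frac{12\|\Delta\|^2}{\Ex I(g)}+c\,\mathcal D+o(r).
\end{equation}
Add \eqref{low1} and \eqref{low2}, and subtract \eqref{EV}. The left side of \eqref{goal} is then at least
$$r\av{1_{\{\zeta>\zeta_0\}}\lambda^*(WH-p_1\zeta^{-2})}-\eta r+o(r).$$
By \eqref{b}, this proves \eqref{goal}. The Proposition follows, and with it the Theorem.\qed

\subsection*{The Corollary}

Let $m>5/2$ and $\eta>0$. In this case the construction in Step 6 of the upper bound gives a filter $h$, independent of $x$, with $\RR_\lambda(h)\le-\Pi_m(R,S)+\eta$ whenever $\Lambda(1)=S$. For such a filter, $\RR_\lambda(h)$ depends on $\lambda$ only through $\Lambda(1)$ and decreases in it. By density, some $h^{(i)}$ satisfies $\RR_\lambda(h^{(i)})\le-\Pi_m(R,S)+2\eta$ on all of $\F^\kappa$. Since $\F^\kappa\subset\K_{\kappa,T}$, inequality \eqref{oracle} gives the upper bound for every $\kappa$.

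For the lower bound take $\lambda^*(x)=S+\eta+\eta\cos2\pi x$ with $\eta$ small, and $R'=(\sqrt R-|\lambda^*|_\beta)^2$. For small $\delta$ and $\kappa$, the class $\F_\delta(\lambda^*)$ defined with $R'$ in place of $R$ lies in $\F^\kappa$. The Proposition gives the lower bound $-\Pi_m(R',S+\eta)$, which tends to $-\Pi_m(R,S)$ as $\eta\to0$.\qed

\begin{thebibliography}{99}
\bibitem{A} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.
\bibitem{C} I. Castillo, Semi-parametric second-order efficient estimation of the period of a signal, \emph{Bernoulli} 13 (2007), 910--932.
\bibitem{CLM} I. Castillo, C. L\'evy-Leduc, C. Matias, Exact adaptive estimation of the shape of a periodic function with unknown period corrupted by white noise, \emph{Math. Methods Statist.} 15 (2006).
\bibitem{DGT} A. S. Dalalyan, G. K. Golubev, A. B. Tsybakov, Penalized maximum likelihood and semiparametric second-order efficiency, \emph{Ann. Statist.} 34 (2006), 169--201.
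\bibitem{DK} A. S. Dalalyan, Yu. A. Kutoyants, On second order minimax estimation of invariant density for ergodic diffusion, \emph{Statist. Decisions} 22 (2004).
\bibitem{G} S. B. Gasparyan, Second order asymptotic efficiency for a Poisson process, arXiv:2006.13516 (2020).
\bibitem{GK} S. B. Gasparyan, Yu. A. Kutoyants, On the lower bound in second order estimation for Poisson processes: asymptotic efficiency, \emph{Math. Methods Statist.} 26 (2017).
\bibitem{GiL} R. D. Gill, B. Ya. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{Go} G. K. Golubev, Estimating the period of a signal of unknown shape corrupted by white noise, \emph{Problems Inform. Transmission} 24 (1988).
\bibitem{GL} G. K. Golubev, B. Ya. Levit, On the second order minimax estimation of distribution functions, \emph{Math. Methods Statist.} 5 (1996), 1--31.
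\bibitem{GL2} G. K. Golubev, B. Ya. Levit, Distribution function estimation: adaptive smoothing, \emph{Math. Methods Statist.} 5 (1996), 383--403.
\bibitem{HMZ} R. Helmers, I W. Mangku, R. Zitikis, Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process, \emph{J. Multivariate Anal.} 92 (2005), 1--23.
\bibitem{K} Yu. A. Kutoyants, \emph{Statistical Inference for Spatial Poisson Processes}, Springer, 1998.
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{P} M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, \emph{Problems Inform. Transmission} 16 (1980), 120--133.
\bibitem{S} P. Serra, A semi-parametric Bernstein--von Mises theorem at rate $n^{-3/2}$ for frequency estimation, arXiv:2611.00821 (2026).
\bibitem{VJ} D. Vere-Jones, On the estimation of frequency in point-process data, \emph{J. Appl. Probab.} 19A (1982), 383--394.
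\end{thebibliography}
\end{document}
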